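\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Pf}{Pf}

\title{A Lee--Yang Theorem for the Loop Series on Planar Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far one can move from the Pfaffian-solvable binary models on a
planar graph and still approximate the partition function. We introduce a
local quantity, the Pfaffian norm of a vertex. For models with even loop
weights, possibly complex, on planar graphs of degree at most six, we prove
that the Loop Series does not vanish if all the norms are below one. If the
norms are bounded away from one, its logarithm converges geometrically and
can be approximated in deterministic polynomial time. The interaction need
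not be weak. The value one is a sharp threshold: a single non-Pfaffian vertex
type of norm above one, used with complex Pfaffian vertices of norm below
one, makes approximation \#P-hard. We also obtain a polynomial approximation
scheme in an explicit even neighborhood of every Pfaffian model of degree at
most six whose Kasteleyn matrix and its inverse are bounded. On lattice-like
planar graphs, the first result persists under small odd weights, such as the
triplets of the Pfaffian series. The proofs rest on a Lee--Yang theorem for
interacting Grassmann variables.
\end{abstract}

\section{Introduction}

Inference on two-dimensional data often comes down to the partition function
of a binary model on a planar graph. Some of these models are easy. The dimer
model and the zero-field Ising model reduce to a Pfaffian \cite{Kas,Fis}, and
so do networks of matchgates \cite{Val08,CG,CC10}. Most are not: a magnetic
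field already makes the planar spin glass NP-hard \cite{Bar}.

Chertkov, Chernyak and Teodorescu \cite{CCT} connected the easy models to the
general ones. They started from the Loop Series \cite{CC06}, which lists the
corrections to Belief Propagation (BP). On a planar graph of degree three they
summed its single-connected loops into one Pfaffian, and arranged the other
terms into an exponentially long series of Pfaffians. The first challenge they
posed was to find approximation schemes in the vicinity of the solvable
models. Truncations of their series perform well in experiments \cite{GKC},
but come with no bound on the error.

Three lines of work bear on this challenge. First, a partition function can
be approximated wherever it has no complex zeros \cite{Barv,PR}. This has been
applied to vertex models \cite{GLLZ}, and cluster expansions around BP
converge when the loop weights decay fast enough \cite{MZ,MSTA}. These
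criteria hold on all graphs and gain nothing from planarity. Second, Lis
\cite{Lis} bounded the norm of the Kac--Ward operator. He obtained a zero-free
region for the planar Ising model which reaches the critical point of the
standard lattices, but his argument needs the exact Pfaffian solution. Third,
perturbation theory for fermions converges at weak coupling when the
propagator is absolutely summable \cite{GK,SW}, and this has recently been
turned into an algorithm \cite{Chen}. Summability is a much stronger demand
than a spectral gap on graphs of exponential growth, and planar graphs can
grow exponentially.

\subsection{Brief Description of Our Results}

We attach to each vertex a number $N$, its Pfaffian norm, which depends only
on the loop weights of that vertex. For a vertex of degree three it is
\begin{equation}
 N=\left(|\mu_{12}|^2+|\mu_{13}|^2+|\mu_{23}|^2\right)^{1/2},
 \label{N3}
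\end{equation}
where the $\mu_{ij}$ are the dimer weights of its Fisher triangle. We show that
$N=1$ is the boundary of approximate tractability for even models of degree at
most six. Below the boundary there is a convergent expansion, on every planar
graph and at any strength of the non-Pfaffian interaction (Theorem
\ref{thm:ball}). Above it, a non-Pfaffian vertex makes approximation \#P-hard
in combination with Pfaffian vertices of norm below one (Theorem
\ref{thm:hard}). For the Ising model on the hexagonal, square and triangular
lattices, the boundary is the critical point.

The same mechanism works around any Pfaffian model whose Kasteleyn matrix and
its inverse are bounded (Theorem \ref{thm:gap}). Only operator norms are
involved. On lattice-like graphs it also tolerates small odd weights (Theorem
\ref{thm:odd}). This covers an open set of the generic degree-three models of
\cite{CCT}, which contains every Pfaffian model with $N$ bounded away from one
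from below.

The main step is a Lee--Yang theorem for Grassmann variables (Proposition
\ref{prop:LY}): the norm of a product of local factors is the largest of their
norms. Its Gaussian case is essentially the bound of Lis. Its last step is the
contraction lemma of Asano \cite{Asa,Rue}, which by itself handles
interactions between fixed pairs of variables. Related zero-free regions,
stated in terms of operator norms, were found by Barvinok for mixed
discriminants and sums of powers of principal minors \cite{Barv20}. The new
ingredient is a gauge transformation which brings an arbitrary vertex of norm
below one and degree at most six to a paired form, without moving its zeros
into the unit ball. It removes the weights of degree two, much as BP removes
those of degree one. The algebraic link between six fermionic modes and three
binary variables is classical \cite{Igu,SL}, and we fix the gauge by a
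minimization in the spirit of \cite{KN}.

The rest of this Section defines the model and states the theorems. Section
\ref{sec:Grass} gives the fermion representation, and Section \ref{sec:Zeros}
proves the Lee--Yang theorem. Section \ref{sec:Resum} derives the
approximation scheme, Section \ref{sec:Odd} adds odd weights, and Section
\ref{sec:Hard} proves hardness. Open problems are listed in Section
\ref{sec:Con}. The Appendix computes the norm in examples.

\subsection{Vertex-function Model and its Loop Series}
\label{subsec:Model}

Let ${\cal G}=({\cal V},{\cal E})$ be a simple plane graph. A vertex-function
model has a spin on each edge, a factor $f_a$ at each vertex, and partition
function $Z=\sum_\sigma\prod_a f_a(\sigma_a)$. We call the two ends of an edge
its \emph{legs}. Given a BP solution, Loop Calculus \cite{CC06} writes
$Z=Z_0z$, where $Z_0$ is explicit and $z=z(1)$ is the value of
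\begin{equation}
 z(t)=\sum_{C\subseteq{\cal E}}t^{|C|}\prod_{a\in{\cal V}}\mu_a(C_a),
 \qquad \mu_a(\emptyset)=1 .
 \label{loop}
\end{equation}
Here $C_a$ is the set of legs of $C$ at $a$. We take (\ref{loop}) as the
definition of the model and allow arbitrary complex loop weights $\mu_a(S)$. In
the BP gauge they vanish for $|S|=1$, but we do not need this.

A vertex is \emph{even} if $\mu_a(S)=0$ for all odd $|S|$, and a model is even
if all its vertices are. For example, factors that are invariant under flipping
all their spins give an even model, in which $\mu_a(S)$ is a normalized Fourier
coefficient of $f_a$. Even vertices of degree four form the general
eight-vertex model; see \cite{CLLY} for its approximability by Markov chains.

We draw ${\cal G}$ with straight edges, so that the vertices have distinct
abscissae. We order the vertices from left to right, and the legs of each
vertex clockwise, starting from the downward direction. This orders all the
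legs. Let $J$ be the skew-symmetric matrix with $J_{ij}=-J_{ji}=1$ when $i<j$
are the two legs of an edge, and with zeros elsewhere. It is orthogonal.

By an \emph{approximation scheme} we mean a deterministic algorithm which
returns $\hat z$ with $|\hat z/z-1|\le\epsilon$, in time polynomial in the
input size and in $1/\epsilon$. Input numbers have rational real and imaginary
parts.

\subsection{Pfaffian Norm and Main Statements}

Assign a Grassmann variable $\theta_i$ to each leg. Let $\theta_S$ be the
product over $S$ in increasing order, and encode a vertex by
$F_a=\sum_S\mu_a(S)\theta_S$. We use the bilinear pairing
$\langle\theta_S,\theta_T\rangle=\delta_{ST}$. For a complex skew-symmetric
matrix $A$ put
\[
 \Gamma(A)=\exp\Big(\sum_{i<j}A_{ij}\theta_i\theta_j\Big)
 =\sum_{|S|\ {\rm even}}\Pf(A_S)\,\theta_S .
\]
A vertex is \emph{Pfaffian} if $F_a=\Gamma(A)$ for some $A$. Every even vertex
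of degree at most three is Pfaffian.

For an even element $F$ with constant term one, define the \emph{Pfaffian
norm} by
\begin{equation}
 \frac1{N(F)}=\inf\big\{\|A\|:\ A^T=-A,\ \langle F,\Gamma(A)\rangle=0\big\},
 \label{norm}
\end{equation}
where $\|\cdot\|$ is the operator norm and $\inf\emptyset=\infty$. Multiplying
the part of $F$ of degree $2k$ by $s^k$, for all $k$, multiplies $N$ by $|s|$.
The norm does not depend on which leg comes first, since moving the first leg
to the end only changes the sign of one row and column of $A$. For a Pfaffian
vertex $N(\Gamma(B))=\|B\|$; see the Appendix.

\begin{theorem}\label{thm:ball}
Fix $\rho<1$. Consider even models on planar graphs of degree at most six with
$N(F_a)\le\rho$ for all $a$. Then $z(t)\ne0$ for $|t|<1/\rho$. The Taylor
series of $\log z(t)$, truncated at order $m$, has error at most
$|{\cal E}|\rho^{m+1}/(1-\rho)$ at $t=1$. There is an approximation scheme for
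$z$.
\end{theorem}

Next we expand around an arbitrary Pfaffian model $\Gamma(A_a)$. Its Kasteleyn
matrix $K$, and the residual interactions $V_a$, are
\begin{equation}
 K=J^{-1}-\bigoplus_aA_a,\qquad V_a=\Gamma(-A_a)F_a .
 \label{KV}
\end{equation}

\begin{theorem}\label{thm:gap}
Fix $\rho<1$ and $L,R>0$. Consider even models on planar graphs of degree at
most six, given together with matrices $A_a$ such that $\|K\|\le L$,
$\|K^{-1}\|\le R$ and $N(V_a)\le\rho/R$ for all $a$. Then $z\ne0$, and there is
an approximation scheme for $z$.
\end{theorem}

For instance, in degree four let $A_a$ consist of the pair weights of $a$. Then
$N(V_a)=|\kappa_a|^{1/2}$, where $\kappa_a=\mu_a(1234)-\Pf A_a$ is the violation
of the free-fermion condition. The hypothesis on $V_a$ becomes
$R^2|\kappa_a|\le\rho^2$.

Call a straight-line plane graph \emph{$D$-regularly spaced} if its edges have
length at most $D$ and its vertices are at mutual distance at least one. This
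is what we mean by lattice-like. Subgraphs of the usual planar lattices are
examples.

\begin{theorem}\label{thm:odd}
For $\rho<1$ and $D\ge1$ there is $\delta>0$ with the following property.
Consider models on $D$-regularly spaced plane graphs of degree at most six, in
which the even part of each $F_a$ has norm at most $\rho$ and
$|\mu_a(S)|\le\delta$ for all odd $|S|$. Then $z\ne0$, the Taylor series of
$\log z(t)$ converges geometrically at $t=1$, and there is an approximation
scheme for $z$.
\end{theorem}

\begin{theorem}\label{thm:hard}
Let $F$ be a fixed even vertex of degree at most six, whose weights have
rational real and imaginary parts. For $0<\rho<1$, consider planar models in
which every vertex is either a copy of $F$, or a complex Pfaffian vertex of
degree at most six and norm at most $\rho$.
\begin{enumerate}
\item[(a)] If $F$ is Pfaffian, $z$ can be computed exactly in polynomial time.
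\item[(b)] If $F$ is not Pfaffian and $N(F)<1$, exact computation is \#P-hard,
and there is an approximation scheme.
\item[(c)] If $F$ is not Pfaffian and $N(F)>1$, then for all $\rho$ close
enough to one it is \#P-hard to approximate $|z|$ within any fixed factor.
\end{enumerate}
\end{theorem}

Part (a) is the known Pfaffian reduction and is included for comparison. We do
not settle the case $N(F)=1$.

\section{Fermion Representation}
\label{sec:Grass}

\subsection{Gaussian Identities}

Write $\partial_i$ for the left derivative in $\theta_i$. It is the transpose
of multiplication by $\theta_i$. We use two standard forms of Wick's theorem.
For skew-symmetric $A,G$,
\begin{equation}
 \langle\Gamma(A),\Gamma(G)\rangle^2=\det(1-AG).
 \label{wick1}
\end{equation}
If this determinant is not zero, then for every element $V$,
\begin{equation}
 \langle\Gamma(A)V,\Gamma(G)\rangle=\langle\Gamma(A),\Gamma(G)\rangle\,
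 \big\langle V,\Gamma\big(G(1-AG)^{-1}\big)\big\rangle .
 \label{wick2}
\end{equation}
We also use the normal form of Youla \cite{You}. By a unitary congruence
$A\mapsto UAU^T$, any skew-symmetric matrix becomes a direct sum of zeros and
blocks $s_j\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, where
the $s_j$ are its singular values, taken once per pair.

\begin{lemma}\label{lem:coef}
Let $E=\sum_SE_S\theta_S$ be even, with $\langle E,\Gamma(A)\rangle\ne0$
whenever $\|A\|\le s$. Then $|E_S|\le s^{-|S|/2}|E_\emptyset|$.
\end{lemma}

\begin{proof}
Split $S$ into consecutive pairs. Let $A$ have the entry $u$ on each pair and
vanish elsewhere above the diagonal, so that $\|A\|=|u|$. Then
$\langle E,\Gamma(A)\rangle=E_\emptyset+\dots+E_Su^{|S|/2}$ has no root with
$|u|\le s$. If $E_S\ne0$, the product of its roots has modulus
$|E_\emptyset/E_S|$.
\end{proof}

\subsection{Signs on a Planar Graph}

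The following lemma is a form of Kasteleyn's rule. We prove it because we need
to know how odd vertices change the signs. From each vertex draw a vertical
ray downwards. For $\Psi\subseteq{\cal V}$, let $J^\Psi$ be obtained from $J$ by
reversing the sign of an edge once for each ray from $\Psi$ which it crosses.

\begin{lemma}\label{lem:sign}
Let $F_a^\Psi$ be the odd part of $F_a$ for $a\in\Psi$, and the even part
otherwise. The sum of the terms of $z(t)$ whose set of odd-degree vertices is
$\Psi$ equals $\langle\prod_aF_a^\Psi,\Gamma(tJ^\Psi)\rangle$, the product being
taken in order. In particular, for an even model,
\begin{equation}
 z(t)=\Big\langle\prod_aF_a,\Gamma(tJ)\Big\rangle .
 \label{ferm}
\end{equation}
The same identities hold with a separate variable $t_e$ on each edge.
\end{lemma}

\begin{proof}
We have $\Pf(J_S)=0$ unless $S$ is the set of legs of some
$C\subseteq{\cal E}$. In that case $\Pf(J_S)=(-1)^k$, where $k$ counts the pairs
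of edges of $C$ whose legs interleave.

Extend the legs of each vertex along thin parallel tracks which follow its ray,
down to a horizontal line below the drawing. The legs arrive on that line in
the chosen order. The edges are now arcs in a half-plane, so two of them
interleave exactly when they cross an odd number of times. The only crossings
occur where an edge meets the ray of a vertex $a$, and there it crosses all the
tracks of $a$. If $n_a(C)$ edges of $C$ cross this ray, then
$k\equiv\sum_a|C_a|\,n_a(C)\pmod 2$. When the odd-degree vertices of $C$ are
$\Psi$, this gives $\Pf(J^\Psi_S)=1$.
\end{proof}

\section{Zeros of the Loop Series}
\label{sec:Zeros}

Call an even element $F$ \emph{stable} if $\langle F,\Gamma(A)\rangle\neq0$ for
all skew-symmetric $A$ with $\|A\|\le1$. If the constant term is one, this means
$N(F)<1$. We proceed in two steps:
\begin{itemize}
\item[A)] Show that two stable elements in at most six variables have a
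non-zero pairing.
\item[B)] Replace the vertices by Pfaffian ones, one at a time, until
(\ref{wick1}) applies.
\end{itemize}

\subsection{Gaussian Gauge Transformations}

Consider two kinds of linear maps on the Grassmann algebra of
$\theta_1,\dots,\theta_d$. The first is a unitary change of variables, which
sends $\Gamma(A)$ to $\Gamma(UAU^T)$. The second is
\[
 e^{sX},\qquad X=\theta_1\theta_2+\partial_2\partial_1,\qquad s\in\mathbb R .
\]
Let $\mathbb G$ be the group they generate. It is closed under transposition,
because $X^T=X$. On even elements define the indefinite Hermitian form
\[
 h(F)=\sum_S(-1)^{|S|/2}|F_S|^2 .
\]
By the normal form, $h(\Gamma(A))=\prod_j(1-s_j^2)$.

\begin{lemma}\label{lem:gauge}
Every $g\in\mathbb G$ preserves $h$. If $\|A\|\le1$, then $g\Gamma(A)$ is a
non-zero multiple of some $\Gamma(A')$ with $\|A'\|\le1$, and $\|A'\|<1$ if
$\|A\|<1$. Every $\Gamma(A)$ with $\|A\|<1$ is a multiple of $g\cdot1$ for some
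$g\in\mathbb G$. In particular, $\mathbb G$ preserves stability.
\end{lemma}

\begin{proof}
The first two claims are clear for unitary maps, so let $g=e^{sX}$. For
$T$ disjoint from $\{1,2\}$, the operator $X$ exchanges $\theta_T$ with
$\theta_1\theta_2\theta_T$, and annihilates $\theta_1\theta_T$ and
$\theta_2\theta_T$. So $g$ acts by hyperbolic rotations on planes where $h$ has
signature $(1,1)$, and it preserves $h$.

The element $\Gamma(A)$ is annihilated by the $d$-dimensional space
\[
 {\cal A}_A=\{u\cdot\partial+v\cdot\theta:\ v=Au\}.
\]
It spans their common kernel, as one sees by writing an element of the kernel
as $\Gamma(A)y$ and obtaining $\partial_iy=0$. The form $|u|^2-|v|^2$ is
non-negative on ${\cal A}_A$ exactly when $\|A\|\le1$, and positive exactly when
$\|A\|<1$. The commutators
\[
 [X,\partial_1]=-\theta_2,\quad[X,\theta_2]=-\partial_1,\quad
 [X,\partial_2]=\theta_1,\quad[X,\theta_1]=\partial_2
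\]
show that conjugation by $g$ preserves this form. Thus $g{\cal A}_Ag^{-1}$ is a
non-negative space of dimension $d$. It contains no non-zero vector with $u=0$,
so it is a graph $v=A'u$ with $\|A'\|\le1$, strictly so if $\|A\|<1$. Its elements
square to zero, so $u\cdot A'u=0$ and $A'$ is skew-symmetric. Hence $g\Gamma(A)$
is a multiple of $\Gamma(A')$.

Next, $e^{sX}\cdot1$ is proportional to $1+\tanh s\,\theta_1\theta_2$. Applying
this to each pair of variables, and then a unitary map, gives any $\Gamma(A)$
with $\|A\|<1$. The last claim follows from
$\langle gF,\Gamma(A)\rangle=\langle F,g^T\Gamma(A)\rangle$.
\end{proof}

\subsection{Reduction of a Vertex to Pairs}

\begin{lemma}\label{lem:BP2}
If $F$ is stable, there is $g\in\mathbb G$ such that $g^TF$ has no quadratic
part.
\end{lemma}

\begin{proof}
On the open ball $\|A\|<1$ consider
\[
 \psi_F(A)=\frac{|\langle F,\Gamma(A)\rangle|^2}{h(\Gamma(A))}.
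\]
The numerator is bounded away from zero, and the denominator tends to zero at
the boundary. So $\psi_F$ attains its minimum, say at $A_0$. Choose $g$ with
$g\cdot1$ proportional to $\Gamma(A_0)$. By Lemma \ref{lem:gauge},
$\psi_{g^TF}(A)=\psi_F(A')$, so $\psi_{g^TF}$ is minimal at $A=0$. Since
$h(\Gamma(A))=1+O(\|A\|^2)$, the term of $\langle g^TF,\Gamma(A)\rangle$ linear in
$A$ must vanish. Its coefficients are the quadratic part of $g^TF$.
\end{proof}

\begin{lemma}\label{lem:pair}
Let $p_j=\theta_{2j-1}\theta_{2j}$ and $F=P(p_1,\dots,p_k)$, where $P$ is a
multi-affine polynomial without zeros in the closed unit polydisc. Then
$\langle F,E\rangle\ne0$ for every stable $E$.
\end{lemma}

\begin{proof}
Let $Q_I$ be the coefficient of $\prod_{j\in I}p_j$ in $E$, and let
$Q(v)=\sum_IQ_Iv^I$. Then $Q(v)=\langle E,\prod_j(1+v_jp_j)\rangle$. The second
argument is $\Gamma(A)$ with $\|A\|=\max_j|v_j|$. So $P(u)Q(v)$ has no zeros in
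the closed polydisc.

We now use Asano's contraction. If $a+bu+cv+duv$ has no zero with
$|u|,|v|\le1$, then setting $u=v$ and looking at the product of the roots gives
$|d|<|a|$. Hence $a+dw$ has no zero with $|w|\le1$. Apply this to each pair
$(u_j,v_j)$ in turn. It shows that $\sum_IP_IQ_Iw^I$ has no zeros in the closed
polydisc. Its value at $w=(1,\dots,1)$ is $\langle F,E\rangle$.
\end{proof}

\begin{lemma}\label{lem:grace}
If $F$ and $E$ are stable elements in at most six variables, then
$\langle F,E\rangle\ne0$.
\end{lemma}

\begin{proof}
Adding unused variables preserves stability, since a submatrix has no larger
norm. So assume there are exactly six. For $g\in\mathbb G$, the replacement
$(F,E)\mapsto(g^TF,g^{-1}E)$ preserves both stability and the pairing. By Lemma
\ref{lem:BP2} we may assume that $F$ has no quadratic part.

In six variables, the quartic part of $F$ is the Hodge dual of a skew-symmetric
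matrix. Unitary maps act on that matrix by unitary congruence, up to a phase.
Bringing it to normal form, we obtain
\[
 F=c_0+c_1p_2p_3+c_2p_1p_3+c_3p_1p_2+c_4p_1p_2p_3=P(p_1,p_2,p_3).
\]
As $P(u)=\langle F,\prod_j(1+u_jp_j)\rangle$ and $F$ is stable, $P$ has no zeros
in the closed polydisc. Lemma \ref{lem:pair} applies.
\end{proof}

This is the only step of the Section which needs the bound of six.

\subsection{From One Vertex to the Whole Graph}

\begin{proposition}\label{prop:LY}
Let $F_1,\dots,F_n$ be even elements with constant term one, in pairwise
disjoint sets of variables. Suppose that each either involves at most six
variables or is of the form $\Gamma(A)$. Then
\[
 N(F_1\cdots F_n)=\max_aN(F_a).
\]
\end{proposition}

\begin{proof}
Test matrices supported on a single set of variables give the inequality
``$\ge$''. For the converse, by rescaling it is enough to prove the following.
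Suppose that each $F_a$ is either stable in at most six variables, or is
$\Gamma(A_a)$ with $\|A_a\|\le1$. Then $\langle\prod_aF_a,\Gamma(G)\rangle\ne0$
whenever $\|G\|<1$.

We use induction on the number of factors of the first kind. If there are
none, the product is $\Gamma(A)$ with $A=\bigoplus_aA_a$. Then $\|AG\|<1$, and the
claim follows from (\ref{wick1}).

Otherwise let $F_1$ be of the first kind. Define an even element $E$ in the
variables of $F_1$ by requiring
\[
 \langle Y,E\rangle=\langle YF_2\cdots F_n,\Gamma(G)\rangle
\]
for all even $Y$ in these variables. Taking $Y=\Gamma(A_1)$ with $\|A_1\|\le1$,
the induction hypothesis says that $E$ is stable. By Lemma \ref{lem:grace},
$\langle F_1,E\rangle\ne0$.
\end{proof}

Combining this with Lemma \ref{lem:sign}, we obtain the following statement.
\begin{quote}
$(*)$ An even planar model of degree at most six with all $N(F_a)\le\rho$ has a
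non-zero Loop Series for any edge variables with $|t_e|<1/\rho$.
\end{quote}
Indeed, the weighted matrix $J$ has norm $\max_e|t_e|$. In particular $z(t)$, a
polynomial of degree at most $|{\cal E}|$ with $z(0)=1$, has all its roots in
$|t|\ge1/\rho$. The coefficient of $t^k$ in $\log z(t)$ is therefore at most
$|{\cal E}|\rho^k/k$ in modulus. This proves the first two claims of Theorem
\ref{thm:ball}. The last one is the case $A_a=0$, $L=R=1$ of Theorem
\ref{thm:gap}, which we prove next.

\section{Re-summation around a Pfaffian}
\label{sec:Resum}

Put $A=\bigoplus_aA_a$. By (\ref{KV}), (\ref{wick2}) and (\ref{ferm}),
\begin{equation}
 z=\frac{\Pf K}{\Pf J^{-1}}\,\Big\langle\prod_aV_a,\Gamma(K^{-1})\Big\rangle .
 \label{series}
\end{equation}
The first factor is $\langle\Gamma(A),\Gamma(J)\rangle$: both are polynomials in $A$
with the same square and the same value at $A=0$. It is computable in
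polynomial time. The second factor is an exponentially long sum of Pfaffians.
We approximate it by the interpolation method \cite{Barv,PR}, along a path of
propagators whose Taylor coefficients are local.

\subsection{Interpolation of the Propagator}

Define
\[
 G(t)=\sum_{j\ge1}t^j\,\frac{K^*}{L^2}\Big(1-\frac{KK^*}{L^2}\Big)^{j-1},
 \qquad g(t)=\Big\langle\prod_aV_a,\Gamma(G(t))\Big\rangle .
\]
Every matrix $K^*(KK^*)^j$ is skew-symmetric, because $K$ is. Also $G(0)=0$ and
$G(1)=K^{-1}$. A singular value $s\in[1/R,L]$ of $K$ gives the singular value
$|t|s/|L^2-t(L^2-s^2)|$ of $G(t)$. Fix $\eta>0$ with
$\rho(1+\eta)<1-\eta L^2R^2$. For $|t|\le1+\eta$, the denominator is at least
$s^2-\eta L^2\ge s^2(1-\eta L^2R^2)$. Hence the series converges and
\[
 \|G(t)\|\le\frac{R(1+\eta)}{1-\eta L^2R^2}<\frac R\rho .
\]
By Proposition \ref{prop:LY}, $g$ has no zeros in this disc. In particular
$z\ne0$.

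By Lemma \ref{lem:coef}, the coefficient of $\theta_S$ in $\prod_aV_a$ is at most
$(\rho/R)^{|S|/2}$ in modulus. Also $|\Pf G_S|\le\|G\|^{|S|/2}$. So each term of
$g$ has modulus at most one, and $|g|\le4^{|{\cal E}|}$. Write
$\log g(t)=\sum_{k\ge1}c_kt^k$. The Borel--Carath\'eodory inequality gives
\[
 |c_k|\le2|{\cal E}|\log4\,(1+\eta)^{-k}.
\]
It is therefore enough to compute $c_1,\dots,c_m$ for
$m=O(\log(|{\cal E}|/\epsilon))$.

\subsection{Evaluation of the Coefficients}
\label{subsec:coef}

For $U\subseteq{\cal V}$, let $g_U$ be the formal series obtained from $g$ by
setting to zero all entries of $K$ which involve a leg of a vertex outside $U$.
Put
\[
 \phi(W)=\sum_{U\subseteq W}(-1)^{|W\setminus U|}\log g_U,\qquad
 \mbox{so that}\quad\log g=\sum_{W\subseteq{\cal V}}\phi(W).
\]
The matrix $K$ only connects legs of equal or adjacent vertices. Hence $g_U$ is
multiplicative over the components of $U$, and $\phi(W)=0$ unless $W$ is
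connected.

An entry of the coefficient of $t^j$ in $G(t)$ is a sum over walks with at most
$2j-1$ steps. So each monomial in the entries of $K$ and $K^*$ which occurs at
order $t^k$, in $g$ or in $\log g$, involves at most $2k$ vertices. It survives in
$\phi(W)$ only if it involves all of $W$. Thus only connected sets with
$|W|\le2m$ contribute to $c_1,\dots,c_m$.

In a graph of bounded degree there are at most $|{\cal V}|e^{O(m)}$ such sets,
and they can be listed in a comparable time \cite{PR}. For each of them, the
series $g_U$ can be computed to order $m$ with $e^{O(m)}$ operations, by
evaluating the Pfaffians of all subsets of its at most $12m$ legs through row
expansion. The total time is polynomial. This proves Theorems \ref{thm:gap} and
\ref{thm:ball}. \qed

Planarity was used only in (\ref{ferm}). So both theorems also hold for
Grassmann models, defined by the right-hand side of (\ref{ferm}), on arbitrary
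graphs of degree at most six.

\section{Loop Series with Triplets}
\label{sec:Odd}

We now prove Theorem \ref{thm:odd}. As observed in \cite{CCT}, the term with odd
vertices $\Psi$ is not a minor of a single matrix, because its signs depend on
$\Psi$. We first show that these non-local signs cost only a constant factor
per odd vertex. We then sum over $\Psi$ by a block expansion, in the spirit of
\cite{OP}.

Assume $\rho\ge1/2$ and fix $1<r<r_1<1/\rho$. Constants $C$ depend only on $\rho$
and $D$. For $U\subseteq{\cal V}$, let $z_U(t,w)$ be the series (\ref{loop}) on
the subgraph induced by $U$, with each odd weight multiplied by $w/\delta$. Write
\[
 z_U(t,w)=\sum_{\Psi\subseteq U}w^{|\Psi|}z_{U,\Psi}(t),
\]
where $\Psi$ is the set of odd-degree vertices. By $(*)$, $z_U(t,0)\ne0$ for
$|t|\le r_1$.

We use the formal cluster expansion \cite{KP}. A subgraph is a vertex-disjoint
union of connected subgraphs. Hence the logarithm of (\ref{loop}) is a formal sum
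over \emph{clusters}, that is, finite families of connected subgraphs, with
repetitions, whose union is connected. A cluster contributes the product of the
weights of its members, times a number which depends only on which members
intersect.

\subsection{Bound on One Term of the Pfaffian Series}

\begin{lemma}\label{lem:term}
For $|t|\le r$ we have $|z_{U,\Psi}(t)|\le C^{|\Psi|}|z_U(t,0)|$.
\end{lemma}

\begin{proof}
We work in the subgraph induced by $U$; removing legs does not increase $N$. We
may assume that $|\Psi|$ is even. By Lemma \ref{lem:sign},
$z_{U,\Psi}=\langle O,E\rangle$. Here $O$ is the product of the odd parts of
$F_a/\delta$ over $a\in\Psi$. The element $E$, on the legs of $\Psi$, is defined by
\[
 \langle Y,E\rangle=\Big\langle Y\prod_{a\in U\setminus\Psi}F_a^{\rm even},
 \Gamma(tJ^\Psi)\Big\rangle .
\]
By Proposition \ref{prop:LY}, this is non-zero for $Y=\Gamma(A)$ with
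$\|A\|\le\rho$. Lemma \ref{lem:coef} gives $|E_S|\le8^{|\Psi|}|E_\emptyset|$. The
element $O$ has at most $2^{6|\Psi|}$ coefficients, each of modulus at most one.
So $|z_{U,\Psi}|\le2^{9|\Psi|}|E_\emptyset|$.

It remains to compare $E_\emptyset$ with $z_U(t,0)$. Both are Loop Series of the
even part of the model. In the second, every edge variable equals $t$. In the
first, the edges at $\Psi$ have variable zero, and the others have $\pm t$
according to the rays they cross.

In both models, switch on the edges one at a time, in the same order. Switching
on $e$ multiplies the series by a factor $1+x_e(t)$. The series is affine in
$t_e$, and by $(*)$ it has no zero with $|t_e|<1/\rho$. Hence
$|x_e(t)|\le\rho r_1<1$ for $|t|\le r_1$. So $\log(1+x_e)$ is analytic and
bounded by a constant in that disc.

The Taylor series of $\log(1+x_e)$ consists of clusters which contain $e$. Let
$d_e$ be the Euclidean distance from a chosen end of $e$ to $\Psi$. A cluster of
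order $k<d_e/D$ lies in a disc which contains no vertex of $\Psi$. Its members are
edge-disjoint unions of cycles, and each such cycle crosses every ray from $\Psi$
an even number of times. So the cluster has the same weight in both models. By
the Schwarz lemma, the two values of $\log(1+x_e)$ differ by at most
$C(r/r_1)^{d_e/D}$ for $|t|\le r$.

The vertices are at mutual distance at least one and have bounded degree. Hence
the sum of these bounds over all edges is at most $C|\Psi|$. This gives
$|E_\emptyset|\le e^{C|\Psi|}|z_U(t,0)|$.
\end{proof}

Summing over $\Psi$, we get
\begin{equation}
 \left|\frac{z_U(t,w)}{z_U(t,0)}\right|\le(1+C|w|)^{|U|},\qquad|t|\le r.
 \label{ratio}
\end{equation}

\subsection{Summation over the Odd Vertices}

Tile the plane by half-open squares of integer side $\ell>D$. Call two squares
adjacent if their closures meet. For a finite set $W$ of squares, let $U(W)$ be
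the set of vertices in them, and put
\[
 q_W(t)=\frac{z_{U(W)}(t,\delta t^\ell)}{z_{U(W)}(t,0)},\qquad
 \omega_W(t)=\sum_{W'\subseteq W}(-1)^{|W\setminus W'|}q_{W'}(t).
\]
Edges only join equal or adjacent squares. So $q_W$, and with it $\omega_W$, is
multiplicative over the components of $W$. By M\"obius inversion,
\begin{equation}
 z=z_{\cal V}(1,0)\sum_W\omega_W(1),
 \label{polymer}
\end{equation}
where $W$ runs over the sets of squares that contain vertices. The sum is a
polymer partition function, whose polymers are the connected sets of squares.

For a given $\ell$, a square holds $O(\ell^2)$ vertices. By (\ref{ratio}), we can
choose $\delta$ so small that $|q_W(t)|\le2^{|W|}$ for $|t|\le r$. Then
$|\omega_W(t)|\le3^{|W|}$ in the same disc.

Next we bound the order to which $\omega_W$ vanishes at $t=0$. The series
$\log q_W$ consists of the clusters which have at least one odd weight. If such a
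cluster uses $k$ distinct edges, its order in $t$ is at least $\ell+k$. Its union
can be traced by a walk of length at most $2kD$. So it meets at most
\[
 4\Big(1+\frac{2kD}\ell\Big)\le\frac{8D}\ell(\ell+k)
\]
squares. The series $q_W$ is a sum of products of such clusters, and a product
survives in $\omega_W$ only if it meets every square of $W$. Its order is then at
least $\ell|W|/(8D)$. The Schwarz lemma gives
\[
 |\omega_W(1)|\le\big(3r^{-\ell/(8D)}\big)^{|W|}.
\]

The number of connected sets of $k$ squares containing a given square is
exponential in $k$. So by the Koteck\'y--Preiss criterion \cite{KP}, there is an
absolute constant $\epsilon_0>0$ such that polymer weights bounded by
$\epsilon_0^{|W|}$ give a non-zero partition function. Choose $\ell$ with
$3r^{-\ell/(8D)}\le\epsilon_0$, and then choose $\delta$ as above. Equation
(\ref{polymer}) shows that $z\ne0$.

Finally, an edge variable $t$ with $|t|\le\rho^{-1/2}$ can be absorbed by
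multiplying $\mu_a(S)$ by $(\sqrt t)^{|S|}$. The new norms are at most $\rho^{1/2}$,
and the new odd weights are at most $3\delta$. Apply the result just proved with
$\rho^{1/2}$ in place of $\rho$, and decrease $\delta$. Then $z(t)\ne0$ for
$|t|\le\rho^{-1/2}$. Geometric convergence follows as in Section \ref{sec:Zeros}.
The coefficients of $\log z(t)$ up to order $m$ are computed as in Section
\ref{subsec:coef}, from the connected sets of at most $m+1$ vertices. This proves
Theorem \ref{thm:odd}. \qed

\section{Intractable Problems beyond the Unit Norm}
\label{sec:Hard}

We prove Theorem \ref{thm:hard}. In case (a), $z$ is the first factor of
(\ref{series}). The scheme in (b) comes from Theorem \ref{thm:ball}. For the
hardness claims, assume that $F$ is not Pfaffian. We first allow Pfaffian
vertices of any norm, and then remove this freedom. The first part is a
counting version of the fact that every non-Gaussian fermionic state makes
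matchgates universal \cite{HJKSY}. The search for a root follows \cite{GG}.

A Pfaffian vertex of degree two is simply an edge weight, and its norm is the
modulus of that weight. One of degree one ends an edge and forces it to be
empty. The mirror image of a Pfaffian vertex is Pfaffian, with the same norm.

\subsection{Transformation to the Monomer--Dimer Problem}
\label{subsec:md}

A row of parallel open edges, or wires, carries a Grassmann element. On two
neighboring wires, number the inputs $1,2$ and the outputs $3,4$ in cyclic order.
We use two Pfaffian vertices $\Gamma(B)$ of degree four.
\begin{itemize}
\item The vertex with $B_{13}=B_{24}=1$ exchanges the two Grassmann variables.
\item The vertex with $B_{14}=B_{23}=1$ and $B_{34}=c$ multiplies by
$1+c\,\theta_i\theta_{i+1}$.
\end{itemize}
Unlisted entries above the diagonal are zero. With polynomially many such
vertices we can multiply by any $\Gamma(B)$. Starting from empty wires and
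reflecting, we can also take the pairing with any $\Gamma(G)$.

Let $B$ be the quadratic part of $F$. Then $\Gamma(-B)F$ has no quadratic part and
is not equal to $1$. Choose a smallest non-empty $S$ whose coefficient $\lambda$
in this element is not zero; then $|S|\ge4$. Ending the wires outside $S$ leaves
$1+\lambda\theta_S$. Join neighboring wires in pairs until four remain, and put a
weight on one of them. This produces $1+y\,\theta_1\theta_2\theta_3\theta_4$ for any
desired $y$.

Let $H$ be any bipartite graph. For each edge $e$ of $H$ take one such element
$1+y_e\xi_e\xi_e'\zeta_e\zeta_e'$, and place these side by side. Pair their product
with
\[
 \prod_{u\ {\rm left}}\Big(1+\sum_{e\ni u}\xi_e\sum_{e\ni u}\xi'_e\Big)
 \prod_{v\ {\rm right}}\Big(1+\sum_{e\ni v}\zeta_e\sum_{e\ni v}\zeta'_e\Big),
\]
which is of the form $\Gamma(G)$. Each vertex of $H$ can supply the variables of
at most one edge. So this planar model evaluates to
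$\sum_M\prod_{e\in M}y_e$, summed over the matchings $M$ of $H$. For $y\equiv1$ it
is the number $m(H)$ of matchings, which is \#P-hard to compute \cite{Val79}.

We may subdivide edges by vertices of weight one to make the graph simple. Now
multiply the matrices of all the auxiliary Pfaffian vertices by $s$. The value
of the model is a polynomial in $s$, and it can be interpolated from small
values of $s$, for which these vertices have norm at most $\rho$. This proves the
hardness in (b).

Suppose next that we can approximate the modulus of such models within a
factor $c$. For an edge $e=uv$, set $y_e=-x$ and all other weights to one. The
value is
\[
 m(H-e)-x\,m(H-u-v).
\]
Its root $x_*$ is a positive rational with numerator and denominator at most
$2^{|E(H)|}$. Given an interval containing $x_*$, query a grid of points of
spacing $b$ in it. The point with the smallest answer is within $c^2b$ of $x_*$.
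So a constant number of queries halves the interval, and polynomially many
determine $x_*$ exactly. We obtain $m(H)/m(H-e)=1+1/x_*$. Deleting the edges one
by one gives $m(H)$.

\subsection{Amplification from a Zero}

Assume $N(F)>1$. It remains to simulate arbitrary Pfaffian vertices by copies
of $F$ and Pfaffian vertices of norm below one.

Choose $A_0$ with $\|A_0\|<1$ and $\langle F,\Gamma(A_0)\rangle=0$. Choose
$0<s<1$ such that $A_1=A_0/s^2$ still has norm below one. Join the legs of $F$ to
those of the mirror image of $\Gamma(A_1)$, by edges with weights
$t_1,\dots,t_d$. The value of this planar model is one when all $t_i=0$, and zero
when all $t_i=s$. Raise the weights from $0$ to $s$ one at a time, and let $i$ be
the first index at which the value vanishes.

At that stage the value is $\alpha+\beta t_i$, with $\alpha\ne0$ and
$|\beta/\alpha|=1/s>1$. The conditions $\alpha\neq0$ and $|\beta/\alpha|>1$ are open.
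So we may perturb $A_1$ and $s$ to have rational real and imaginary parts. Take
$\rho\ge\max(s,\|A_1\|)$ and cut edge $i$. Its two ends lie on a common face. The
result is an even planar gadget which acts, up to the known factor $\alpha$, as
an edge weight $w$ with $|w|>1$.

Any edge weight $y$ is now obtained from $O(\log(2+|y|))$ copies of the gadget in
series, followed by one weight of modulus at most $\rho$. Any Pfaffian vertex
$\Gamma(B)$ is obtained from $\Gamma(\gamma^2B)$, with $\gamma$ small, by putting the
weight $1/\gamma$ on each leg. These substitutions have polynomial size.
Together with Section \ref{subsec:md}, they prove (c). \qed

\section{Future Challenges}
\label{sec:Con}

\begin{itemize}
\item Lemma \ref{lem:grace} uses a normal form which is special to six
variables. We do not know the largest degree for which the lemma holds. In any
degree, Lemma \ref{lem:coef} shows that its conclusion holds if $F$ has constant
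term one and $\sum_{S\ne\emptyset}|F_S|<1$.
\item The boundary $N=1$ contains the critical Ising models of the Appendix.
The complexity of its non-Pfaffian points is open.
\item The hardness in Theorem \ref{thm:hard}(c) uses complex auxiliary weights.
Models with positive weights may stay tractable for some $N>1$.
\item The constant $\delta$ of Theorem \ref{thm:odd} comes from a block expansion
and is small. It would be useful to have a local criterion in which the
triplet weights enter on the same footing as the even ones.
\end{itemize}

\appendix
\section{Examples of the Pfaffian Norm}

\subsection{Pfaffian Vertices and the Ising Model}

By (\ref{wick1}), $N(\Gamma(B))\le\|B\|$. Testing on the largest block of the
normal form gives equality. A $3\times3$ skew-symmetric matrix has singular
values $s,s,0$, and this gives (\ref{N3}).

In the high-temperature expansion of the Ising model with $x=\tanh\beta$, a spin
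of degree $d$ has $\mu(S)=x^{|S|/2}$ for even $|S|$. This is $\Gamma(B)$ with
$B_{ij}=x$ for $i<j$, so
\[
 N=|x|\cot\frac\pi{2d},
\]
in agreement with \cite{Lis}. For $d=3,4,6$, the equation $N=1$ gives
$x=1/\sqrt3$, $\sqrt2-1$ and $2-\sqrt3$. These are the critical points of the
hexagonal, square and triangular lattices.

The example shows that the restrictions in our theorems are needed.
\begin{itemize}
\item Without planarity, approximation is NP-hard for the antiferromagnet as
soon as $|x|>1/(d-1)$ \cite{SS}. This includes models with $N<1$.
\item A field $h$ adds the odd weights $x^{|S|/2}\tanh h$. On the three lattices,
the ferromagnet is ordered for $N>1$, so its zeros accumulate at $h=0$
\cite{LY}. Hence the bound $\rho<1$ in Theorem \ref{thm:odd} cannot be raised.
\item On trees of degree three, the zeros accumulate at $h=0$ already for
$x>1/2$ \cite{PeR}. Hence Theorem \ref{thm:odd} fails on general planar graphs.
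\end{itemize}

\subsection{Eight-vertex Model}

Let $F$ be a real even vertex of degree four, with pair weights $B=(\mu_{ij})$ and
$w=\mu(1234)$. A rotation brings it to the form $1+s_1p_1+s_2p_2+wp_1p_2$, with
real $s_1,s_2$ and $(s_1\pm s_2)^2=\sum_{i<j}\mu_{ij}^2\pm2\Pf B$.

If $F$ is stable, then $1+s_1u+s_2v+wuv$ has no zeros in the closed bidisc. The
converse follows from Lemma \ref{lem:pair} and a slight rescaling. Absence of
zeros means that $|s_1|<1$ and that $|1+s_1u|>|s_2+wu|$ on the unit circle. It is
enough to check the latter at $u=\pm1$. We find that $N<1$ exactly when
\begin{align*}
 \sqrt{(\mu_{12}+\mu_{34})^2+(\mu_{13}-\mu_{24})^2+(\mu_{14}+\mu_{23})^2}&<1+w,\\
 \sqrt{(\mu_{12}-\mu_{34})^2+(\mu_{13}+\mu_{24})^2+(\mu_{14}-\mu_{23})^2}&<1-w .
\end{align*}

Consider, for example, the square lattice with plus boundary conditions,
nearest-neighbor coupling $\beta$, diagonal coupling $\beta'$ and four-spin plaquette
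coupling $\beta''$. Its domain walls form an even model. A corner has weight
$e^{-2\beta-2\beta'-2\beta''}$, a straight piece has weight $e^{-2\beta-4\beta'}$, and
$w=e^{-4\beta}$. The two conditions become
\[
 \cosh2\beta>\sqrt2\,e^{-2\beta'-2\beta''},\qquad\sinh2\beta>e^{-4\beta'} .
\]
Theorem \ref{thm:ball} applies throughout this region, for either sign of $\beta'$
and $\beta''$. On the axis $\beta'=\beta''=0$, the region is the entire ferromagnetic
phase.

\end{document}
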